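# Approximation Thresholds for Frequency Domain Packet Scheduling with Multi-User MIMO

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Frequency Domain Packet Scheduling (FDPS) for a Multi-User MIMO (MU-MIMO) downlink with non-decreasing submodular profits. Each user keeps one of $K$ modes during a time slot. Each resource block takes one option from a given list. An option serves at most $r$ users, any of whom may be muted. We determine the best polynomial-time approximation ratio, up to an arbitrary $\epsilon>0$, in two regimes. For fixed $r$ and unrestricted $K$, it is $1/\mathbb E[1-e^{-1/(1+Z)}]$ unless NP = RP, where $Z$ is Poisson with mean $r$. The same threshold holds for every fixed $K$ if the input may limit the number of scheduled users. For fixed $K$, unrestricted $r$ and no such limit, the threshold is $K+1/(e-1)$ unless P = NP. For additive profits, the two thresholds are $r/(1-e^{-r})$ and $K$. We also prove that, with value oracles and unless NP = RP, the two-mode Single-User MIMO problem is strictly harder to approximate than submodular maximization over a matroid.**

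***Index Terms*—Long Term Evolution (LTE), frequency domain packet scheduling, multi-user MIMO, approximation threshold, submodular function, local search.**

## I. Introduction

An LTE base station divides its downlink band into resource blocks (RBs) and reassigns them in every transmission time interval (TTI). With multiple antennas it must also select a transmission mode for each user, and that mode applies to all of the user's RBs. With MU-MIMO, several users can share an RB, at rates that depend on their partners and precoders. The control channel may further limit how many users are scheduled.

Xu *et al.* [1] sought one scheduler for all the usual policies. They described a policy by a non-decreasing submodular *profit function*, which covers the Proportional-Fair (PF) and MaxWeight objectives. For Single-User MIMO (SU-MIMO) with two modes, they proved MAX SNP-hardness and gave a 4-approximation. They set MU-MIMO aside, and their bounds leave open how much the mode constraint costs.

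In this paper, we formalize the MU-MIMO problem with general profits and find its approximation thresholds. Let $Z_r$ be Poisson with mean $r$, and define

$$\gamma_r=\mathbb E\big[1-e^{-1/(1+Z_r)}\big]. \tag{1}$$

Table I is the main result. For each entry and each $\epsilon>0$, a polynomial-time algorithm attains the entry plus $\epsilon$, while attaining the entry minus $\epsilon$ is NP-hard. The algorithm for the first two rows is randomized, and the one for the last row is deterministic.

**TABLE I: Approximation Thresholds**

| Users per RB | Modes | Limit on scheduled users | Submodular profits | Additive profits |
|---|---|---|---|---|
| fixed $r$ | unrestricted | with or without | $1/\gamma_r$ | $r/(1-e^{-r})$ |
| fixed $r$ | any fixed $K$ | part of the input | $1/\gamma_r$ | $r/(1-e^{-r})$ |
| unrestricted | fixed $K\ge2$ | none | $K+1/(e-1)$ | $K$ |

For example, with two modes, two users per RB and a control channel limit, the threshold is $3.005\ldots$. Without the limit, two modes allow the ratio $2.582$ however many users share an RB.

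Submodularity alone costs a factor $e/(e-1)$, and the choice of users and modes alone costs the factor in the last column. The true thresholds are smaller than the products of these factors. A user who keeps only part of a requested bundle suffers less from diminishing returns, and our algorithms choose bundles that exploit this.

We also return to the SU-MIMO problem of [1]. With value oracles and unless NP = RP, its threshold is strictly above $e/(e-1)$. With sufficiently many modes it exceeds $1.6249$. We do not determine this threshold. More generally, Table I does not settle the case in which $K$ and $r$ are both fixed and there is no user limit.

Section II reviews earlier work, and Section III defines the problem. Section IV proves the hardness results, and Section V gives the matching algorithms. Section VI lists numerical values, and Section VII concludes. The appendices contain the complexity background.

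## II. Related Works

Lee *et al.* [2] introduce SU-MIMO FDPS with one mode per user and obtain ratio 2 for the PF metric. They later treat MU-MIMO under the same metric [3]. Zhang *et al.* [4] let a mode also specify the rank, precoder and modulation, which makes $K$ large. They obtain ratio 2 for SU-MIMO with backlogged or finite queues. Andrews and Zhang [5] study multi-carrier MaxWeight objectives. Prasad *et al.* [6] give constant ratios for multi-user uplink scheduling with contiguous RBs and control channel limits. To our knowledge, no matching upper and lower bounds were known for the problem considered here.

With one mode and no user limit, the problem is submodular maximization over a partition matroid. Calinescu *et al.* [7] achieve $e/(e-1)$, which is optimal by Feige [8]. Filmus and Ward [9] reach this ratio by non-oblivious local search, and Buchbinder and Feldman [10] make the search deterministic by coloring the solution. Sviridenko *et al.* [11] show that a linear term can be carried along without loss. Cai *et al.* [12] interpret such guarantees as approximate demand oracles. Our Lemma 3 adapts the arguments of [9]–[11] to an arbitrary weight function.

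Our rounding builds on the fair contention resolution of Feige and Vondrák [13], with Poisson counts as used by Bruggmann and Zenklusen [14]. Those analyses control the probability of winning an item. We need its whole conditional distribution, because a competitor's choice of mode affects many RBs together.

Dudycz *et al.* [15] and Barman *et al.* [16] extend Feige's reduction to obtain Poisson thresholds for concave coverage. Our main reduction nests two such constructions, one for modes and one for options. The hidden blocks in Section IV-C adapt the value-oracle constructions of [17]–[19].

## III. Problem Formalization

### A. System Model

There are $m$ RBs, $n$ users and $K$ modes. A *pair* $u=(i,j)$ consists of a user $i$ and a mode $j$.

Each RB $c$ has an explicit list $E_c$ of *options*, and $E$ is the disjoint union of these lists. An option $x$ has a *group* $G(x)$ of at most $r$ pairs with distinct users. Different options may have the same group, for instance when they use different precoders. A set $S\subseteq E$ is *admissible* if it contains at most one option of each RB.

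Write $f(X\mid S)=f(S\cup X)-f(S)$. We call $f:2^E\to\mathbb R$ a *profit function* if

$$f(\emptyset)=0,\qquad f(x\mid S)\ge f(x\mid S')\ge0\quad\text{for all } S\subseteq S',\ x\in E. \tag{2}$$

Each pair $u$ has a profit function $p_u$ that depends only on the options in $E_u=\{x:u\in G(x)\}$. Algorithms access it through a value oracle.

If option $x$ gives pair $u$ the rate $R_{u,x}\ge0$, then $\varphi(\sum_{x\in S}R_{u,x})$ satisfies (2) for every concave non-decreasing $\varphi$ with $\varphi(0)=0$. A linear $\varphi$ gives the additive PF metric. The finite-queue objectives of [1], [5] also have this form. The rates may reflect any interference within a group.

### B. MU-MIMO FDPS

Given a user limit $1\le b\le n$, the problem is

$$\begin{aligned}\max_{A,S}\quad&\sum_{u\in A}p_u(S)\\ \text{subject to}\quad&S\text{ is admissible},\\ &A\text{ has at most }b\text{ pairs, at most one per user.}\end{aligned} \tag{3}$$

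The case $b=n$ means that there is no limit. Members of a selected group that are outside $A$ are muted. Muting only removes interference, so the other members can keep their rates.

*Plain SU-MIMO* is the case where $r=1$ and each RB has exactly one option for each pair. Profits are then functions of sets of RBs. The problem of [1] is plain SU-MIMO with $K=2$ and $b=n$.

## IV. Hardness Results

All reductions start from the label cover problem of Lemma 6 in Appendix B. We use a large constant arity $d$ and soundness $\delta=d^{-5}$. The instance has vertices $V$, labels $\Lambda$, hyperedges $H=(v_1,\dots,v_d)$ and projections $\pi_{H,v}:\Lambda\to[R]$. A *partial labeling* is a subset of $V\times\Lambda$ with at most one label per vertex.

### A. Hardness for a Fixed Group Size

The first lemma is a form of Feige's construction [8]. It will make the choice of options hard.

*Lemma 1:* One can construct in polynomial time a weighted coverage function $g$ on $V\times\Lambda$ with $g(\sigma)\le|\sigma|/|V|$ for all $\sigma$, such that:

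1. In the YES case, the satisfying labeling has $g=1$.
2. In the NO case, every partial labeling of $q|V|$ vertices has $g\le1-e^{-q}+3/d$.

*Proof:* Choose a hyperedge $H$ and a map $\omega:[R]\to[d]$ uniformly. Say that $(v_k,a)$ covers $(H,\omega)$ if $\omega(\pi_{H,v_k}(a))=k$. Let $g(\sigma)$ be the probability that some element of $\sigma$ covers $(H,\omega)$. By regularity, each singleton has value $1/|V|$.

In the YES case, all labels of $H$ have a common projection $\beta$, and the vertex in position $\omega(\beta)$ covers $(H,\omega)$.

In the NO case, the labeled vertices have distinct projections on all but a $\delta$ fraction of the hyperedges. Such a hyperedge with $y$ labeled vertices is covered with probability $1-(1-1/d)^y$. The mean of $y$ over all hyperedges is $qd$. Jensen's inequality gives

$$g\le\delta+1-(1-1/d)^{qd}\le\delta+1-e^{-qd/(d-1)}\le1-e^{-q}+3/d.\qquad∎$$

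The second construction makes the choice of pairs hard. Fix $r\le d$. A *cell* is a tuple $(H,\omega)$, where $\omega$ now maps $[R]$ to the $r$-element subsets of $[d]$. The pair $(v_k,a)$ is *attached* to this cell if $k\in\omega(\pi_{H,v_k}(a))$. In the YES case, each cell has exactly $r$ attached pairs from the satisfying labeling, and they have a common projection.

For $A\subseteq V\times\Lambda$, let $Y$ count the pairs of $A$ attached to a uniformly random cell. Call $H$ *clean* if no two pairs of $A$ at different vertices of $H$ have the same projection.

Given a concave non-decreasing $\psi:[0,\infty)\to[0,\infty)$, let $\Psi_d$ be the linear interpolation of $y\mapsto\mathbb E\,\psi(\mathrm{Bin}(y,r/d))$. Its increments are $(r/d)\,\mathbb E[\psi(B+1)-\psi(B)]$ with $B\sim\mathrm{Bin}(y,r/d)$. Hence $\Psi_d$ is concave and non-decreasing.

*Lemma 2:* In the NO case, if $|A|=\kappa|V|$, then

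$$\mathbb EY=\kappa r,\qquad \Pr[H\text{ not clean}]\le\frac{\kappa+1}{d},\qquad \mathbb E\big[\psi(Y)\mathbf 1_{H\text{ clean}}\big]\le\Psi_d(\kappa d).$$

*Proof:* Let $n_H$ count the pairs of $A$ whose vertex lies in $H$. Regularity gives $\mathbb En_H=\kappa d$. Each of these pairs is attached with probability $r/d$, which proves the first claim.

By Markov's inequality, $\Pr[n_H>d^2]\le\kappa/d$. Give each vertex a uniform label among those it has in $A$, or an arbitrary label if it has none. A non-clean hyperedge with $n_H\le d^2$ then has two equal projections with probability at least $d^{-4}$. Such hyperedges therefore form a fraction at most $\delta d^4=1/d$. This proves the second claim.

Now fix a clean $H$, and let $m_\beta$ of its pairs in $A$ project to $\beta$. These pairs lie at a single vertex. Thus $Y=\sum_\beta m_\beta I_\beta$, where the $I_\beta$ are independent Bernoulli variables of mean $r/d$.

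For $m_\beta\ge1$, replace $m_\beta I_\beta$ by a sum of $m_\beta$ independent copies of $I_\beta$. This sum is the average of $m_\beta$ copies of $m_\beta I_\beta$, so by concavity $\mathbb E\psi$ does not decrease. Doing this for every $\beta$ gives $\mathbb E[\psi(Y)\mid H]\le\Psi_d(n_H)$. Since $\Psi_d\ge0$, Jensen's inequality over all $H$ proves the third claim. ∎

*Theorem 1:* Fix $r\ge1$ and $\epsilon>0$. It is NP-hard to approximate (3) within $1/\gamma_r-\epsilon$, even for explicit weighted coverage profits, in each of these cases:

1. $b=n$, and $K$ is a sufficiently large constant.
2. $K\ge1$ is any constant, and $b$ is part of the input.

For additive profits, the same holds with $r/(1-e^{-r})-\epsilon$.

*Proof:* The pairs are the elements of $V\times\Lambda$, and $b=|V|$. In case 1, vertices are users and labels are modes. In case 2, each pair is a separate user whose other modes have zero profit. In both cases every labeling is a feasible $A$, and every feasible $A$ has $|A|\le|V|$.

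Each cell owns one RB for every $c\in V$. The options of this RB are the triples $(c,a,G)$. Here $a\in\Lambda$, and the group $G$ is any nonempty set of attached pairs with distinct vertices and a common projection. Such a group has at most $r$ members. Define $p_u(S)$ as the average, over all cells, of

$$g\big(\{(c,a):\ S\text{ contains an option }(c,a,G)\text{ of this cell with }u\in G\}\big).$$

This is a weighted coverage function, and the instance has polynomial size.

In the YES case, let $A$ be the satisfying labeling. In each cell, use its $r$ attached pairs as the group on every RB, and use the satisfying label of $c$ on RB $c$. The total profit is $r$.

In the NO case, fix a schedule $(A,S)$ and a cell. Let $q_u$ be the fraction of the cell's RBs whose selected group contains $u$. The value of the cell is at most $\sum_uq_u\le r$.

If $H$ is clean, each group contains at most one pair of $A$, so $\sum_{u\in A}q_u\le1$. By Lemma 1 and concavity, the value of the cell is then at most $\psi(Y)+3Y/d$, where

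$$\psi(y)=y(1-e^{-1/y}),\qquad\psi(0)=0.$$

This $\psi$ is bounded, concave and non-decreasing. By Lemma 2, the total profit is at most $\Psi_d(d)+5r/d$. As $d\to\infty$, this bound tends to

$$\mathbb E\,\psi(Z_r)=r\,\mathbb E\,\frac{\psi(Z_r+1)}{Z_r+1}=r\gamma_r.$$

For additive profits, give each cell a single RB whose options are its groups. Each member of the selected group earns 1, and we again average over cells. The same argument applies with $\psi(y)=\min(y,1)$. It gives the value $r$ in the YES case and a bound tending to $1-e^{-r}$ in the NO case. ∎

### B. Hardness for a Fixed Number of Modes

*Theorem 2:* Fix $K\ge2$ and $\epsilon>0$. With $b=n$ and unrestricted $r$, it is NP-hard to approximate (3) within $K+1/(e-1)-\epsilon$, even for explicit weighted coverage profits. For additive profits, the same holds with $K-\epsilon$.

*Proof:* Let $D\ge K$ be a constant and put $\rho=e/(e-1)$. There is a user for each hyperedge $H$ and each map $\omega:[R]\to[D]$.

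There are $K$ bands, each with one RB per vertex $v$. The options of this RB are $(v,a)$ for $a\in\Lambda$. Options in band $j$ serve all users in mode $j$. An admissible set therefore consists of one partial labeling $\sigma_j$ per band. User $i=(H,\omega)$ has profits

$$p_{i,j}=\frac Dd\,\big|\{(v,a)\in\sigma_j:\ v\in H,\ \omega(\pi_{H,v}(a))=j\}\big|\quad(j<K),\qquad p_{i,K}=\rho\,g(\sigma_K).$$

In the YES case, use the satisfying labeling in every band. Let $\beta$ be the common projection on $H$. The user earns $D$ if $\omega(\beta)<K$, and otherwise earns $\rho$ in mode $K$. The average profit is

$$K-1+\rho\Big(1-\frac{K-1}{D}\Big).$$

In the NO case, Lemma 1 gives $p_{i,K}\le1+3\rho/d$. Fix $j<K$. On all but a $\delta$ fraction of the hyperedges, $\sigma_j$ has distinct projections. For such an $H$ and a random $\omega$, the profit $p_{i,j}$ has mean at most 1 and variance at most $D/d$. On the other hyperedges it is at most $D$.

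The average of $(p_{i,j}-1)_+$ is thus at most $\sqrt{D/d}+\delta D$. Hence the average of $\max_jp_{i,j}$ is at most

$$1+3\rho/d+(K-1)\big(\sqrt{D/d}+\delta D\big).$$

Choose $D$ large and then $d$ much larger. The gap approaches $K-1+\rho=K+1/(e-1)$. For additive profits, use $p_{i,K}=|\sigma_K|/|V|$ instead, and the gap approaches $K$. ∎

### C. Hardness of Plain SU-MIMO

*Theorem 3:* Unless NP = RP, the following hold for randomized polynomial-time value-oracle algorithms for plain SU-MIMO with $b=n$.

1. For a sufficiently large constant $K$, no algorithm has ratio $1.6249$.
2. For $K=2$ and some $\epsilon_0>0$, no algorithm has ratio $e/(e-1)+\epsilon_0$.

*Proof:* Let $\chi>0$ be a small constant with $1/\chi$ an integer. Let $J$ be $1/\chi$ times the size of the label cover instance. We use bands of RBs, each partitioned uniformly at random into hidden blocks of $J$ RBs.

For a set of RBs in a band, let $z_k$ be the fraction of block $k$ that it contains, and let $q$ be the mean of the $z_k$. A set is *balanced* if $|z_k-q|\le\chi/3$ for every block of every band.

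*Two profit functions.* On a band with two blocks, define

$$F=z_1+z_2-\tfrac14(z_1+z_2)^2+\tfrac14\big(|z_1-z_2|-\chi\big)_+^2.$$

Each first partial derivative is at least $1-\max(z_1,z_2)$ and is non-increasing in both variables. So $F$ satisfies (2). On balanced sets it equals its *visible version* $2q-q^2$.

On a band with $t$ blocks, where $e^{-t\chi/3}\le\chi$, define

$$P=\min\Big\{1-\chi,\ 1-\prod_{k=1}^t\nu(Jz_k)\Big\},\qquad \nu(s)=\begin{cases}(1-1/J)^s,&s\le\chi J,\\(1-1/J)^{\chi J}(1+\chi-s/J),&s\ge\chi J.\end{cases}$$

On $\{0,\dots,J\}$, the sequence $\nu$ is nonnegative, non-increasing and convex. Hence $1-\prod_k\nu(Jz_k)$ satisfies (2), and so does its truncation $P$.

On a balanced set $S$, the function $P$ equals its visible version $\min\{1-\chi,\,1-(1-1/J)^{|S|}\}$. This is immediate if all $z_k\le\chi$. Otherwise all $z_k>\chi/3$, and both expressions equal $1-\chi$.

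Under both $F$ and $P$, a full block is worth at least $1-\chi$.

*Simulation.* Run an algorithm on the instance built from the visible versions. Its queries and output are independent of the hidden partitions. By Hoeffding's inequality for sampling without replacement, all these sets are balanced except with probability $\mathrm{poly}(J)e^{-\Omega(\chi^2J)}$. When they are balanced, the run and its profit are the same as on the hidden instance.

Total profits below are bounded by a constant. Suppose that the hidden optimum is at least a constant $U$ in the YES case, and that the visible optimum is at most a constant $U'$ in the NO case. An algorithm with ratio below $U/U'$ then has visible profit above $U'$ with constant probability in the YES case, and never in the NO case. This implies NP = RP.

*Part 1.* Vertices are users and labels are modes. Take the cells of Section IV-A with parameter 2, and give each cell a band of two blocks. An attached pair values its RBs in that band by $F$. Profits are averaged over cells.

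In the YES case, the two attached pairs take one block each, so the hidden optimum is at least $2(1-\chi)$.

The visible value of a cell is at most $\psi(Y)\le2$, where $\psi(y)=y$ on $[0,1]$ and $\psi(y)=2-1/y$ for $y\ge1$. This $\psi$ is concave and non-decreasing. By Lemma 2, in the NO case any $\kappa|V|$ pairs have visible profit at most

$$\Gamma(\kappa)=\Psi_d(\kappa d)+2(\kappa+1)/d.$$

Here $\kappa\le1$. As $d\to\infty$,

$$\Gamma(1)\to2(1-e^{-2})-e^{-2}\sum_{k\ge1}\frac{2^k}{k\cdot k!}=1.23077\ldots<\frac2{1.6249}.$$

Taking $d$ large and $\chi$ small proves part 1.

*Part 2.* Fix $d$ with $\Gamma(1)\le1.24$. Since $\Gamma$ is concave and strictly increasing, there is a constant $W>0$ with

$$\Gamma(\kappa)\le1.24+W(1-2/e)(\kappa-1)\quad\text{for all }\kappa\ge0. \tag{4}$$

Now make every element of $V\times\Lambda$ a separate user. Its first mode has the profit from part 1. Its second mode has profit $(W/|V|)P$ on one common extra band with $t=(|\Lambda|-1)|V|$ blocks. We may assume that $|V|$, and hence $t$, is large. Put $Q=W(|\Lambda|-1)$.

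In the YES case, the users in the satisfying labeling take the first mode. Each other user takes one block of the extra band. The hidden optimum is at least $(1-\chi)(2+Q)$.

In the NO case, suppose that $\kappa|V|$ users take the first mode. The visible version of $P$ on $s$ RBs is at most

$$1-e^{-s/J}+\frac1J\le1-\frac2e+\frac{s}{eJ}+\frac1J,$$

by the tangent inequality at $s=J$. Summing over the remaining users bounds their profit by

$$(1-1/e)Q-W(1-2/e)(\kappa-1)+o(1).$$

By (4), the visible optimum is at most $1.25+(1-1/e)Q$ on large instances. Since $\kappa\le|\Lambda|$, this remains true when $W$ is replaced by a close rational.

Finally, $1.25<2(1-1/e)$, and $Q$ does not depend on $\chi$. For small $\chi$, the gap therefore exceeds $e/(e-1)$ by a positive constant. ∎

## V. Approximation Algorithms

Both algorithms use one local search routine, with different weight functions. We exclude the trivial case of zero profits and scale so that $\max_{u,x}p_u(\{x\})=1$. Then $OPT\ge1$, and $p_u(S)\le m$ for admissible $S$. Let $(A^*,S^*)$ be an optimal schedule.

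### A. Local Search with Prices

A *bundle* is an admissible set $X$ partitioned into $\ell$ color classes $X_1,\dots,X_\ell$, some possibly empty. Let $X(s)$ be the union obtained by keeping each class independently with probability $s$. For a profit function $f$, put $h_f(s)=\mathbb Ef(X(s))$. Then

$$h_f'(s)=\sum_{k=1}^{\ell}\mathbb E\,f\big(X_k\mid X(s)\setminus X_k\big). \tag{5}$$

So $h_f$ is concave and non-decreasing, with $h_f(0)=0$ and $h_f(1)=f(X)$. We abbreviate $h_{p_u}$ to $h_u$.

Given RB prices $\lambda_c\ge0$, let $\lambda(X)$ be the total price of the RBs used by $X$. Given a weight function $w:[0,1]\to[0,2]$, define

$$\Phi(X)=\int_0^1\frac{w(s)}s\,h_f(s)\,ds-\lambda(X).$$

A *move* changes a single RB. It either empties the RB or sets its content to any one option with any color.

> **Algorithm 1** SEARCH$(f,w,\lambda,\xi)$
>
> 1. Start with the empty bundle $X$.
> 2. While some move increases $\Phi$ by more than $\xi$, perform it.
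> 3. Return $X$.

*Lemma 3:* Suppose that $f_0$ and $f-f_0$ are profit functions. For every admissible $O$, the returned bundle satisfies

$$\int_0^1w\Big(h_{f_0}+\big(1+\tfrac1\ell\big)h_f'\Big)ds-\lambda(X)\ \ge\ f_0(O)\int_0^1w\,ds-\lambda(O)-m\xi. \tag{6}$$

*Proof:* Write $X^k(s)=X(s)\cup X_k$. Placing an option $x$ with color $k$ on an empty RB raises $h_f(s)$ by $s\,\mathbb Ef(x\mid X^k(s))$. It therefore raises the integral in $\Phi$ by $\int w\,\mathbb Ef(x\mid X^k(s))\,ds$.

For each RB, consider the following random move. Delete its option in $X$, if there is one. Then insert its option in $O$, if there is one, with a uniformly random color. Each move is applied separately to $X$.

By submodularity and (5), the deletions lower the integral by a total of

$$\int_0^1w\sum_k\sum_{x\in X_k}\mathbb Ef\big(x\mid X^k(s)\setminus\{x\}\big)\,ds\le\int_0^1w\,h_f'\,ds.$$

A deletion can only raise marginal profits, and the marginals of $f$ dominate those of $f_0$. So the insertions raise the integral by an expected total of at least

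$$\int_0^1\frac w\ell\sum_k\sum_{x\in O}\mathbb Ef_0\big(x\mid X^k(s)\big)\,ds\ \ge\ \int_0^1w\Big(f_0(O)-\frac1\ell\sum_k\mathbb Ef_0(X^k(s))\Big)ds.$$

By (5),

$$\frac1\ell\sum_k\mathbb Ef_0(X^k(s))=h_{f_0}(s)+\frac{1-s}{\ell}h_{f_0}'(s)\le h_{f_0}(s)+\frac1\ell h_f'(s).$$

The price changes sum to $\lambda(O)-\lambda(X)$. None of the $m$ moves increases $\Phi$ by more than $\xi$, and (6) follows. ∎

### B. Solution for a Fixed Number of Modes

The first scheduler chooses options as if every user could use all modes at once. It selects the modes afterwards.

> **Algorithm 2** OPTIONS-FIRST
>
> 1. Run SEARCH with $f=\sum_up_u$, $w(s)=e^s/(e-1)$ and $\lambda=0$ to obtain $X$.
> 2. Give each user $i$ a mode $j$ that maximizes $p_{i,j}(X)$.

*Theorem 4:* Fix $K\ge1$ and $\epsilon>0$. For $b=n$ and any $r$, Algorithm 2 is a deterministic polynomial-time $(K+1/(e-1)+\epsilon)$-approximation for (3). For additive profits, ratio $K$ is achievable.

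*Proof:* We may assume that $A^*$ contains a pair of every user. Apply Lemma 3 with $f_0=\sum_{u\in A^*}p_u$ and $O=S^*$. Since $\int w=1$,

$$OPT-m\xi\le\sum_{u\in A^*}\int w\,(h_u+h_u')+\sum_{u\notin A^*}\int w\,h_u'+\frac1\ell\sum_u\int w\,h_u'.$$

Because $w'=w$, each integral in the first sum equals $\frac e{e-1}p_u(X)$. Because $w$ increases and $h_u'$ is non-increasing, Chebyshev's integral inequality gives $\int wh_u'\le\int w\int h_u'=p_u(X)$. Hence

$$OPT-m\xi\le\Big(\frac e{e-1}+K-1+\frac K\ell\Big)\sum_i\max_jp_{i,j}(X).$$

Take $\ell$ to be a large constant and $m\xi$ a small constant.

For additive profits, maximize $\sum_up_u(X)$ exactly, one RB at a time. The maximum is at least $OPT$, and step 2 retains at least a $1/K$ fraction of it. ∎

### C. Solution for a Fixed Group Size

In the second scheduler, users request bundles and each RB is awarded by a lottery. Put $T=1/(1+Z_r)$, and define the *discounted profit* of a bundle as

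$$\hat p_u(X)=\mathbb E\,h_u(T).$$

Lemma 4 finds requests of large discounted profit with about $r$ requests per RB on average. Lemma 5 shows that the lottery delivers this profit.

For $0<\epsilon<1/(r+1)$, use the parameters

$$w(s)=\mathbb E\big[e^{s-T}\mathbf 1_{s\le T}\big],\quad \ell=\Big\lceil\frac1\epsilon\Big\rceil,\quad \xi=\frac\epsilon{nm},\quad \eta=\frac{\epsilon}{m(n+r)^2},\quad \Theta=\Big\lceil\frac{8nm}{\eta\epsilon^2}\Big\rceil.$$

> **Algorithm 3** PRICE-AND-DRAW
>
> 1. Set $\lambda=0$. For $\tau=1,\dots,\Theta$:
>    - For every pair $u$, let $X_u^\tau=\text{SEARCH}(p_u,w,\lambda,\xi)$. Its *score* is $(1+1/\ell)\hat p_u(X_u^\tau)-\lambda(X_u^\tau)$.
>    - Choose a feasible set $A^\tau$ of pairs with maximum total score.
>    - Let $y_c^\tau$ count the pairs $u\in A^\tau$ whose bundle uses RB $c$. Set $\lambda_c\leftarrow\max\{0,\lambda_c+\eta(y_c^\tau-r)\}$.
> 2. Each user independently abstains with probability $\epsilon$, and otherwise draws a uniform $\tau$. If it has a pair $u\in A^\tau$, it requests $(u,X_u^\tau)$. Let $q_{ic}$ be the probability that user $i$ makes a request using RB $c$.
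> 3. Independently on each RB $c$:
>    - Each user $i$ requesting $c$ receives $k\ge1$ tickets with probability $e^{-q_{ic}}q_{ic}^{k-1}/k!$, and otherwise none. These draws are independent.
>    - Add an independent Poisson number of blank tickets, with mean $r-\sum_iq_{ic}$.
>    - Draw a ticket uniformly, if there is one. If it belongs to a user, select the option that this user requested on $c$.
> 4. If at most $b$ users made requests, return their pairs and the selected options. Otherwise return the empty schedule.

The ticket probabilities for $k\ge1$ sum to $(1-e^{-q_{ic}})/q_{ic}\le1$. The next lemma shows that the mean number of blank tickets is nonnegative. The price update is the usual drift-plus-penalty rule [20].

*Lemma 4:* Let $U^\tau=(1+1/\ell)\sum_{u\in A^\tau}\hat p_u(X_u^\tau)$, and let $\bar U$ be its average over $\tau$. Then

$$\bar U\ge\gamma_r\,OPT-2\epsilon,\qquad\sum_iq_{ic}\le r\quad\text{for every }c.$$

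*Proof:* The choice of $w$ gives

$$\int w=\gamma_r,\qquad \int w\,(h_u+h_u')=\mathbb E\int_0^T\big(e^{s-T}h_u(s)\big)'ds=\hat p_u(X),\qquad\int w\,h_u'\le\hat p_u(X).$$

Apply Lemma 3 with $f=f_0=p_u$ and $O=S^*\cap E_u$. The score of $u$ is at least

$$\gamma_r\,p_u(S^*)-\lambda(S^*\cap E_u)-m\xi.$$

Each option of $S^*$ belongs to at most $r$ of the sets $E_u$. Let $\lambda^\tau$ be the price vector in round $\tau$. Comparing $A^\tau$ with $A^*$ yields

$$U^\tau-\sum_c\lambda_c^\tau(y_c^\tau-r)\ge\gamma_r\,OPT-\epsilon.$$

The update rule now gives

$$\begin{aligned}\|\lambda^{\tau+1}\|^2-\|\lambda^\tau\|^2&\le2\eta\sum_c\lambda_c^\tau(y_c^\tau-r)+\eta^2m(n+r)^2\\&\le2\eta\,(U^\tau-\gamma_rOPT+2\epsilon).\end{aligned}$$

Summing over $\tau$, and using $U^\tau\le2nm$, we obtain

$$0\le\|\lambda^{\Theta+1}\|^2\le2\eta\Theta\,(\bar U-\gamma_rOPT+2\epsilon)\le8\eta\Theta nm.$$

This proves the first claim.

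Let $\bar y_c$ be the average of $y_c^\tau$. The update rule also gives $\lambda_c^{\Theta+1}\ge\eta\Theta(\bar y_c-r)$. Hence $\bar y_c\le r+\sqrt{8nm/(\eta\Theta)}\le r+\epsilon$. Therefore $\sum_iq_{ic}=(1-\epsilon)\bar y_c\le r$. ∎

*Lemma 5:* Conditional on user $i$ requesting $(u,X)$, the set $X'\subseteq X$ that it wins in step 3 satisfies $\mathbb E\,p_u(X')\ge\hat p_u(X)$.

*Proof:* Without conditioning, user $i'$ holds $k\ge1$ tickets on RB $c$ with probability $e^{-q_{i'c}}q_{i'c}^k/k!$. Its ticket count is therefore Poisson with mean $q_{i'c}$. Different users are independent. So the number $B_c$ of tickets on $c$ not owned by $i$ is Poisson with mean $r-q_{ic}$. The vector $B=(B_c)$ is independent of the request of $i$, although its coordinates may be correlated.

Condition on the request of $i$ and on $B$. The user then wins its requested RBs independently. It wins RB $c$ with probability

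$$\sum_{k\ge1}\frac{e^{-q_{ic}}q_{ic}^{k-1}}{k!}\cdot\frac k{k+B_c}=\mathbb E\Big[\frac1{1+B_c+B_c'}\,\Big|\,B\Big],$$

where the $B_c'$ are fresh independent Poisson variables with means $q_{ic}$.

Put $T_c=1/(1+B_c+B_c')$. Each $T_c$ has the law of $T$. The law of $X'$ is obtained by drawing the vector $(T_c)$ and then keeping the options of $X$ independently with these probabilities.

Let $F(t)$ be the expected profit $p_u$ when the option of $X$ on RB $c$ is kept independently with probability $t_c$. This function is multilinear. By submodularity, its partial derivatives are non-increasing in every coordinate. Integrating along the path $s\mapsto(\min(t_c,s))_c$ gives

$$F(t)\ge\int_0^1\sum_c\mathbf 1_{t_c>s}\,\partial_cF(s,\dots,s)\,ds.$$

Substitute $t=(T_c)$ and take expectations:

$$\mathbb E\,p_u(X')\ge\int_0^1\Pr[T>s]\,\frac d{ds}F(s,\dots,s)\,ds=\mathbb E\,F(T,\dots,T).$$

This step is a case of Lorentz's rearrangement inequality [21].

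Finally, $F$ is concave along nonnegative directions. Replacing the common value $s$ on one color class by a single Bernoulli variable of mean $s$ therefore cannot raise its expectation. Doing so for every class gives $F(s,\dots,s)\ge h_u(s)$, which proves the lemma. ∎

*Theorem 5:* Fix $r\ge1$ and $\epsilon'>0$. For arbitrary $K$ and $b$, problem (3) has a randomized polynomial-time $(1/\gamma_r+\epsilon')$-approximation. For additive profits, the ratio is $r/(1-e^{-r})+\epsilon'$.

*Proof:* Choose $\epsilon$ sufficiently small in terms of $r$ and $\epsilon'$.

If $b<\epsilon^{-3}$, enumerate all feasible sets $A$. For each one, apply Theorem 4 to the resulting one-mode instance. This gives ratio $e/(e-1)+\epsilon$, which suffices because $\gamma_r\le1-1/e$.

Otherwise run Algorithm 3, and condition on user $i$ requesting $(u,X)$. The number of other requesting users is a sum of independent indicators with mean at most $(1-\epsilon)b$. By Chebyshev's inequality, it reaches $b$ with probability at most $1/(\epsilon^2b)\le\epsilon$. By Lemma 5 and monotonicity, the user's expected final profit is at least $\hat p_u(X)-\epsilon p_u(X)$.

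Concavity of $h_u$ gives $\hat p_u(X)\ge\mathbb E[T]\,p_u(X)\ge p_u(X)/(r+1)$. Averaging over requests and summing over users, the expected total profit is at least

$$(1-\epsilon)\big(1-(r+1)\epsilon\big)\frac{\bar U}{1+1/\ell}.$$

By Lemma 4 and $OPT\ge1$, this is at least $(\gamma_r-O(r\epsilon))\,OPT$.

For additive profits, $\hat p_u=\mathbb E[T]\,p_u$ and $\mathbb E[T]=(1-e^{-r})/r$. Replace SEARCH by exact maximization of the score, one RB at a time. Lemma 4 then holds with $\mathbb E[T]$ in place of $\gamma_r$. The enumerated instances for small $b$ can be solved exactly. The rest of the proof is unchanged. ∎

Theorems 1, 2, 4 and 5 together establish Table I.

### D. Time Complexity

The integral in $\Phi$ is a linear combination of at most $2^\ell$ values of $f$. The same holds for $\hat p_u$ with $f=p_u$. The coefficients depend only on $\ell$ and $r$. Computing them to inverse-polynomial precision adds an arbitrarily small error to the inequalities above.

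Since $h_f(s)/s\le h_f'(0)\le\ell f(X)$, we have $\Phi\le2\ell nKm$. Thus SEARCH performs at most $2\ell nKm/\xi$ moves, each chosen among at most $\ell|E|+m$ candidates.

Algorithm 3 calls SEARCH $nK\Theta$ times. It finds $A^\tau$ by taking each user's best mode and retaining up to $b$ of the largest positive scores. The enumeration for small $b$ covers at most $(nK+1)^{1/\epsilon^3}$ sets. All running times are therefore polynomial for the fixed parameters in Theorems 4 and 5.

## VI. Numerical Comparison

Table II evaluates the thresholds. Its last column multiplies the additive threshold by $e/(e-1)$. This is the ratio that would result if the two sources of loss simply compounded.

**TABLE II: Values of the Thresholds in Table I**

| Fixed parameter | Additive | Submodular | Product of the losses |
|---|---|---|---|
| $r=1$ | 1.58 | 2.24 | 2.50 |
| $r=2$ | 2.31 | 3.01 | 3.66 |
| $r=4$ | 4.07 | 4.75 | 6.45 |
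| $K=2$ | 2 | 2.58 | 3.16 |
| $K=3$ | 3 | 3.58 | 4.75 |

Since $1-e^{-T}\ge T/(1+T)=1/(2+Z_r)$, Jensen's inequality gives $1/\gamma_r\le r+2$. In both regimes, general submodular profits thus raise the threshold by only a bounded additive amount.

These are worst-case values. The hard instances use abstract option lists and profits, and we do not claim that they arise from a particular channel model. The algorithms have not been tuned to run within one TTI.

## VII. Conclusion

We have determined the approximation threshold of MU-MIMO FDPS with submodular profits in two regimes, under standard complexity assumptions. It is $1/\gamma_r$ when at most $r$ users share an RB and either the number of modes is unrestricted or the input may limit the number of scheduled users. It is $K+1/(e-1)$ with $K$ modes, unrestricted groups and no user limit.

We have also shown that, with value oracles and unless NP = RP, a second mode already makes plain SU-MIMO strictly harder than the one-mode problem. The threshold for fixed $K\ge2$ and fixed $r$ without a user limit remains open. This case contains MAX SAT, with users as variables, modes as truth values and RBs as clauses.

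## Appendix A: Approximation Ratio and Threshold

An algorithm has ratio $\rho\ge1$ if it always returns a feasible schedule and its expected profit is at least $OPT/\rho$. The *threshold* of a problem is the infimum of the ratios achievable in polynomial time.

NP-hardness of a ratio excludes deterministic algorithms unless P = NP. The gap reductions of Theorems 1 and 2 also exclude randomized algorithms unless NP = RP, because the profit of a returned schedule can be evaluated.

## Appendix B: Label Cover

An instance consists of a regular $d$-uniform hypergraph on a vertex set $V$, a label set $\Lambda$, and a projection $\pi_{H,v}:\Lambda\to[R]$ for each hyperedge $H$ and each $v\in H$. Hyperedges may be repeated. The following known result goes back to Feige [8]; see also [15] and [16, Proposition 3.2]. Both alphabets have constant size because they come from a constant number of parallel repetitions.

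*Lemma 6:* For every $d\ge2$ and $\delta>0$, there are constants $|\Lambda|\ge2$ and $R$ for which it is NP-hard to distinguish these cases.

- **YES:** Some labeling gives all $d$ vertices of every hyperedge a common projection.
- **NO:** Under every labeling, at most a $\delta$ fraction of the hyperedges contain two vertices with equal projections.
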